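\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\cO}{\mathsf O}
\newcommand{\cT}{\mathsf T}
\newcommand{\cL}{\mathsf L}
\newcommand{\cD}{\mathsf D}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{Implicit Resolution without Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\beta$ be a circuit that lists the lines of a resolution refutation, and let $\alpha$ be an Extended Frege proof that the refutation is correct and uses no line twice. Wang proved that implicit tree-like refutations are p-equivalent to Extended Frege when they are presented as balanced decision trees. We determine the strength of the pairs $(\alpha,\beta)$ without this normal form. They form the greatest lower bound, under p-simulation, of the quantified calculus $G_1$ and of Extended Frege with one application of the pigeonhole principle for circuits.

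If $\beta$ also supplies parent pointers, we obtain the strongest system whose soundness is provable both in $T^1_2$ and in $S^1_2$ with the retraction pigeonhole principle. We do not separate these systems from Extended Frege. For sets of clauses that are themselves given by circuits, we show that balancing has superpolynomial cost unless $PLS\cap PPADS\subseteq FP/poly$.
\end{abstract}

\maketitle

\section{Introduction}

There are few combinatorial ways of building proof systems that might exceed Extended Frege. One of them is the method of implicit proofs, due to Kraj\'\i\v cek \cite{Kimp}. An implicit proof consists of a circuit $\beta$, whose truth table is a possibly exponentially long proof, and an ordinary proof $\alpha$ that $\beta$ is correct.

Two exact results are known when the long proof is in resolution. Wang \cite{Wang} showed that tree-like refutations give Extended Frege. Pudl\'ak and Thapen \cite{PT}, and independently Fleming, Grosser, Pitassi and Robere \cite{FGPR}, showed that dag-like refutations give the quantified propositional calculus $G_1$. These look like two cases of one statement, but the encodings differ. In the dag-like case $\beta$ receives the number of a line and returns that line. Wang first makes the refutation regular and pads it to a balanced decision tree, and his $\beta$ receives a path in this tree. An explicit tree-like refutation can be made regular at no cost, as Tseitin \cite{Tse} showed. However, the pruning is a global operation, and it is not clear that a small circuit with a short correctness proof survives it.

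In this paper we ask what implicit tree-like resolution is when the normal form is not assumed. We keep the line by line encoding, take $\alpha$ in Extended Frege, and require $\alpha$ to prove in addition that no line is used twice. The results above place this system between Extended Frege and $G_1$, and we know of no earlier attempt to locate it. Implicit tree-like proofs do appear in \cite[Proposition 4.1]{PT}, where they are shown to simulate explicit dag-like proofs.

In Theorem \ref{t_main} we show that a set of clauses has a short refutation of this kind if and only if it has two short refutations, one in $G_1$ and one in Extended Frege with a single application of the pigeonhole principle for circuits. The form of the principle depends on how the tree is presented:
\begin{center}
\smallskip
\begin{tabular}{lll}
$\alpha$ proves that & no map $[N]\to[N]\setminus\{0\}$ & class\\
\hline
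no line is used twice & is injective & $PPP$\\
each premise points to the line using it & has a left inverse & $PPADS$\\
the lines form a decision tree with pointers & has a two-sided inverse & $PPAD$
\end{tabular}
\smallskip
\end{center}
The maps and their inverses are given by circuits, and the last column names the corresponding class of $NP$ search problems. The three pigeonhole systems are themselves implicit resolution systems: they arise when $\alpha$ need not prove that the refutation is acyclic. Thus acyclicity and tree-likeness can be certified for two unrelated refutations and then be obtained together for a third.

For trees with pointers we prove two further results. Theorem \ref{t_ba} characterizes the system in terms of bounded arithmetic. Theorem \ref{t_succ} concerns sets of clauses given by circuits. It says that there the normal form has polynomial cost exactly when a complete problem for $PLS\cap PPADS$ has polynomial size circuits with polynomial size Extended Frege proofs of correctness. For explicit sets of clauses we prove no separation from Extended Frege, which would require a superpolynomial lower bound for that system.

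The proofs build on two earlier ideas. The first is the translation between implicit dag-like refutations and local search in \cite{FGPR,PT}. We give translations that preserve the shape of the refutation. For the first two rows of the table they need no new variables, no tautological clauses and no weakening except at initial clauses. The second is the proof by G\"o\"os et al.\ \cite{Coll} that $SOPL=PLS\cap PPADS$ and $EOPL=PLS\cap PPAD$, which followed the theorem $CLS=PLS\cap PPAD$ of \cite{FGHS}. The same authors note the analogue for $PPP$. The constructions in Section \ref{s_chain} are theirs, in a compact form that Extended Frege can verify. It is perhaps unexpected that these intersections govern tree-like resolution. In the black-box setting shallow trees correspond to $FP$, whereas $PLS\cap PPADS$ corresponds to reversible resolution \cite{Sep}.

Section \ref{s_pre} fixes notation. Section \ref{s_chain} defines the pigeonhole systems and combines them with local search. Section \ref{s_main} defines the implicit systems and proves the main theorem. Section \ref{s_succ} treats sets of clauses given by circuits.

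\section{Preliminaries}
\label{s_pre}

We write $[M]=\{0,\dots,M-1\}$. The numbers $K,M,N$ are always powers of two. Numbers are identified with binary strings of a fixed length. Tuples are coded by concatenation, so their numerical order is lexicographic. The empty string and the empty list are denoted by $\varepsilon$.

A clause is a set of literals in the variables $p_1,\dots,p_n$, coded by $2n$ bits. We assume $n\geq2$. The resolution rule with pivot $p$ derives $A\cup B$ from the left premise $A\cup\{p\}$ and the right premise $B\cup\{\overline p\}$. The step is \emph{strict} if $A\cup B$ is not tautological and contains neither $p$ nor $\overline p$. Weakening derives any superset of a clause.

For $s\in\{0,1\}^k$ with $k\leq n$, let $C_s$ consist of the literals $p_i$ with $s_i=0$ and the literals $\overline{p_i}$ with $s_i=1$. Thus $s$ falsifies $C_s$. For a set of clauses $\Omega$ and $x\in\{0,1\}^n$, the statement $\Omega(x)$ says that $x$ satisfies $\Omega$. If it fails then $C_x$ contains a clause of $\Omega$.

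Our proof systems are Cook--Reckhow systems \cite{CR} for refuting sets of clauses, and a refutation includes the set it refutes. A $G_1$-refutation of $\Omega$ is a proof of $\neg\bigwedge\Omega$ in the calculus $G_1$ of \cite{KP}. We write $Q\leq_p P$ if $Q$-refutations can be converted into $P$-refutations in polynomial time. We say that $P$ simulates $Q$ if only a polynomial bound on size is claimed. A refutation of $\Omega$ in $P\sqcap Q$ is a pair consisting of a $P$-refutation and a $Q$-refutation of $\Omega$. Clearly $P\sqcap Q$ is a greatest lower bound of $P$ and $Q$ under $\leq_p$.

We use Extended Resolution, $ER$, in place of the p-equivalent Extended Frege. Suppose that a statement about strings of fixed lengths is evaluated by a circuit. An $ER$-proof of the statement is an $ER$-refutation of the clauses defining the gates together with the negated output. Such proofs are closed, in polynomial time, under modus ponens and under substitution of circuits for inputs.

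The theories $S^1_2$ and $T^1_2$ are taken in the language of $PV$; see \cite{Buss,Kbook}. We construct $ER$-proofs by means of the following standard fact.

\begin{lem}
\label{l_transfer}
Let $A(a,y)$ and $B(a,z)$ be polynomial time predicates, where the lengths of $y$ and $z$ are determined by $a$ and polynomially bounded. Suppose that $S^1_2$ proves $\forall y\,A(a,y)\to\forall z\,B(a,z)$. Then from a string $a$ and an $ER$-proof of $A(a,y)$ we can compute in polynomial time an $ER$-proof of $B(a,z)$.
\end{lem}
\begin{proof}
Buss's witnessing theorem \cite{Buss} gives a polynomial time function $t$ such that $PV$ proves $A(a,t(a,z))\to B(a,z)$. Cook's translation \cite{Cook} gives $ER$-proofs of this implication in polynomial time. Fix the bits of $a$, substitute $t(a,z)$ for $y$ in the given proof, and apply modus ponens.
\end{proof}

In our applications $a$ consists of $\Omega$ and some circuits, $A$ says that these circuits are correct, and $B$ says that circuits constructed from them are correct. The verifications use case distinctions, instances of $A$ and elementary facts about strings, so they can be carried out in $S^1_2$. We shall give the verifications and usually leave the appeal to the lemma tacit.

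\section{Refutation by Chains}
\label{s_chain}

We can refute $\Omega$ by showing that a satisfying assignment would give rise to an impossible finite object. We use the following objects.

\begin{defi}
A \emph{chain} on $[M]$ is a triple $(S,f,g)$, with $S\subseteq[M]$ and $f,g:[M]\to[M]$, such that $0\in S$ and $f(v)\in S\setminus\{0\}$ for all $v\in S$. We consider four further conditions.
\begin{enumerate}
\item[$(\cO)$] $f(v)>v$ for all $v\in S$.
\item[$(\cT)$] $f$ is injective on $S$.
\item[$(\cL)$] $g(f(v))=v$ for all $v\in S$.
\item[$(\cD)$] $(\cL)$ holds, and $g(w)\in S$ and $f(g(w))=w$ for all $w\in S\setminus\{0\}$.
\end{enumerate}
\end{defi}

Throughout, $X$ is one of $\cT,\cL,\cD$, and $Y$ is one of $\cO$, $X$ or $\cO X$, where $\cO X$ means that both conditions hold. A $Y$-chain is a chain satisfying $Y$. Note that $(\cD)$ implies $(\cL)$, which implies $(\cT)$. Since $S$ is finite, no $Y$-chain exists.

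\begin{defi}
An $\E(Y)$-refutation of $\Omega$ consists of circuits computing $S_x$, $f_x$ and $g_x$, with $x\in\{0,1\}^n$ as an additional input, and an $ER$-proof that if $\Omega(x)$ then $(S_x,f_x,g_x)$ is a $Y$-chain.
\end{defi}

These systems are sound and can be checked in polynomial time. They p-simulate $ER$, since an $ER$-refutation of $\Omega$ proves the implication vacuously. Hence they are Cook--Reckhow systems.

An $X$-chain remains an $X$-chain if we redefine $f$ and $g$ to be the identity outside $S$ and then replace $S$ by the whole domain. So $\E(\cT)$, $\E(\cL)$ and $\E(\cD)$ amount to $ER$ followed by one application of the respective pigeonhole principle in the introduction. They are systems of the type $\langle EF,R\rangle$ introduced in \cite{FGPR}, with $R$ a pigeonhole problem complete for $PPP$, $PPADS$ or $PPAD$. Similarly $\E(\cO)$ belongs to the iteration problem, which is complete for $PLS$.

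The next two lemmas adapt the reductions in \cite[Sections 3--6]{Coll}. In the first, every point of an $\cO$-chain is given $N$ places. Applying the pigeonhole map to all of them vacates place $0$, and we do this once for each possible newcomer.

\begin{lem}
\label{l_merge}
$\E(\cO)\sqcap\E(X)\leq_p\E(\cO X)$ for $X\in\{\cT,\cL\}$.
\end{lem}
\begin{proof}
Assume $\Omega(x)$ and omit $x$ from the notation. We have an $\cO$-chain on $[M]$ with set $S$ and map $f$, and an $X$-chain $([N],h,h')$. Let
\[
S'=\{(w,t,u)\in[M]\times[2MN]\times[N] : w\in S,\ t\leq MN\}
\]
and for $(w,t,u)\in S'$ put
\[
F(w,t,u)=\begin{cases}
(w,\ t+1,\ h(u)) & \text{if } t<MN,\\
(f(w),\ wN+u+1,\ 0) & \text{if } t=MN.
\end{cases}
\]
The set $S'$ contains $(0,0,0)$. It is closed under $F$, because $f(w)\in S$ and $wN+u+1\leq MN$. In the first case $F$ keeps $w$ and increases $t$, and in the second it increases $w$. So we have an $\cO$-chain.

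The last coordinate of $F(w,t,u)$ tells us which case was used, since $h(u)\neq0$. In the first case the value determines $w$, $t$ and $h(u)$, and hence $u$, as $h$ is injective. In the second case its middle coordinate determines $w$ and $u$. This proves $(\cT)$.

If $X=\cL$, define for $t>0$
\[
G(w,t,u)=\begin{cases}
(w,\ t-1,\ h'(u)) & \text{if } u\neq0,\\
(\lfloor (t-1)/N\rfloor,\ MN,\ (t-1)\bmod N) & \text{if } u=0.
\end{cases}
\]
Then $G\circ F$ is the identity on $S'$. Here and below, values left unspecified are $0$.
\end{proof}

In an $\cL$-chain $(S,f,g)$, call $v\in S$ a \emph{source} unless $g(v)\in S$ and $f(g(v))=v$. The point $0$ is a source, and $f(v)$ is not a source for any $v\in S$. To obtain $(\cD)$ we must remove all sources but one. We feed them from reversed copies of the chain.

\begin{lem}
\label{l_reverse}
$\E(\cO)\sqcap\E(\cD)\leq_p\E(\cO\cD)$.
\end{lem}
\begin{proof}
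Assume $\Omega(x)$. We have a $\cD$-chain $([N],h,h')$, and Lemma \ref{l_merge} gives an $\cO\cL$-chain $(S,F,G)$ on some $[K]$. The new set is a subset of $[4]\times[K]\times[N]$. It consists of the point $o=(0,0,0)$ and of the points
\[
v^-_u=(1,\ K-1-v,\ u),\qquad v^+_u=(2,\ v,\ u)\qquad(v\in S,\ u\in[N]).
\]
Define the new map by
\[
o\mapsto0^+_0,\qquad v^+_u\mapsto F(v)^+_u,\qquad
v^-_u\mapsto\begin{cases}
G(v)^-_u & \text{if $v$ is not a source},\\
v^+_u & \text{if $v\neq0$ is a source},\\
0^+_{h(u)} & \text{if } v=0.
\end{cases}
\]
All values lie in the new set. The map is increasing, because $F(v)>v$, and $G(v)<F(G(v))=v$ when $v$ is not a source. Define the inverse by
\[
v^-_u\mapsto F(v)^-_u,\qquad
v^+_u\mapsto\begin{cases}
G(v)^+_u & \text{if $v$ is not a source},\\
v^-_u & \text{if $v\neq0$ is a source},\\
0^-_{h'(u)} & \text{if $v=0$ and $u\neq0$},\\
o & \text{if $v=0$ and $u=0$}.
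\end{cases}
\]
The two identities in $(\cD)$ follow case by case. Along the copies we use that $F(v)$ is not a source, that $G(F(v))=v$, and that $F(G(v))=v$ when $v$ is not a source. Between the copies of $0$ we use $h(u)\neq0$ and $h'(h(u))=u$, and also $h(h'(u))=u$ for $u\neq0$.
\end{proof}

An $\cO X$-chain is both an $\cO$-chain and an $X$-chain, so the converse simulations are immediate.

\begin{cor}
\label{c_meet}
$\E(\cO X)\equiv_p\E(\cO)\sqcap\E(X)$ for $X\in\{\cT,\cL,\cD\}$.
\end{cor}

\section{Strength of Implicit Tree-like Resolution}
\label{s_main}

We number the lines of a refutation backwards, starting from the empty clause.

\begin{defi}
A \emph{description} is a circuit $\beta$ which on input $v\in[M]$ declares line $v$ to be absent, initial, a weakening line or a resolution line. For a line that is present it outputs a clause $B_v$ and a pointer $d(v)\in[M]$. It also outputs the numbers of the premises and the pivot, where these apply. The description is \emph{correct} for $\Omega$ if
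\begin{enumerate}[(a)]
\item line $0$ is present and $B_0$ is empty;
\item the clause of each initial line contains a clause of $\Omega$ or is tautological;
\item every other present line follows from its premises by the declared rule, and these premises are present, distinct from each other and distinct from line $0$.
\end{enumerate}
We consider four further conditions on the present lines.
\begin{enumerate}
\item[$(\cO)$] \emph{Ordered.} The premises of $v$ have numbers greater than $v$.
\item[$(\cT)$] \emph{Tree-like.} No line is a premise of two different lines.
\item[$(\cL)$] \emph{Linked.} If $w$ is a premise of $v$ then $d(w)=v$.
\item[$(\cD)$] \emph{Decision tree.} $(\cL)$ holds and there are no weakening lines. For every line $w\neq0$, the line $d(w)$ is present and has $w$ as a premise. The premises of a line $v$ with pivot $p$ carry the clauses $B_v\cup\{p\}$ and $B_v\cup\{\overline p\}$.
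\end{enumerate}
\end{defi}

A decision tree may query a variable again. Tautological initial lines are allowed so that a contradictory answer can end the branch. We call a description \emph{strict} if it has no weakening lines, no tautological clauses and only strict resolution steps.

\begin{defi}
An $\I(Y)$-refutation of $\Omega$ is a pair $(\alpha,\beta)$, where $\beta$ is a description and $\alpha$ is an $ER$-proof that $\beta$ is correct for $\Omega$ and satisfies $Y$. It is strict if $\alpha$ also proves that $\beta$ is strict.
\end{defi}

Thus $\I(\cO)$ is implicit dag-like resolution, and $\I(\cO\cT)$ is the system asked about in the introduction. In $\I(X)$ the description may contain cycles. The next lemma shows in particular that these systems are nevertheless sound.

\begin{lem}
\label{l_up}
$\I(Y)\leq_p\E(Y)$ for every $Y$.
\end{lem}
\begin{proof}
Let $S_x$ be the set of present lines whose clauses are false under $x$. It contains $0$. Assume $\Omega(x)$. Then $S_x$ contains no initial line, so each $v\in S_x$ has exactly one premise in $S_x$. For a resolution line this is the left premise if $x$ makes the pivot false, and the right premise otherwise. Let $f_x(v)$ be this premise and let $g_x=d$.

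This is a chain, and each of $(\cO)$, $(\cT)$ and $(\cL)$ passes directly from the description to the chain. For $(\cD)$, let $w\in S_x\setminus\{0\}$ and $v=d(w)$. Then $w$ is a premise of $v$ and $B_v\subseteq B_w$. Hence $v\in S_x$ and $f_x(v)=w$.
\end{proof}

For the converse we first query all the variables. If the resulting assignment satisfies $\Omega$, we then follow its chain. For decision trees this is straightforward.

\begin{lem}
\label{l_dt}
$\E(Y)\leq_p\I(Y)$ for $Y\in\{\cD,\cO\cD\}$.
\end{lem}
\begin{proof}
There are three kinds of present lines:
\begin{enumerate}[(i)]
\item strings $s$ of length less than $n$, with clause $C_s$;
\item pairs $(x,v)$ such that $v=0$, or $\Omega(x)$ and $v\in S_x$, with clause $C_x$;
\item triples $(x,v,*)$ such that $\Omega(x)$ and $v\in S_x$, with clause $C_x\cup\{p_1,\overline{p_1}\}$.
\end{enumerate}
The premises of $s$ are $s0$ and $s1$, where a string $x$ of length $n$ stands for $(x,0)$. The triples are initial, and so is $(x,0)$ when $\Omega(x)$ fails. When $\Omega(x)$ holds, $(x,v)$ has pivot $p_1$ and premises $(x,f_x(v))$ and $(x,v,*)$. Their clauses are $C_x\cup\{p_1\}$ and $C_x\cup\{\overline{p_1}\}$ in some order. The description is therefore correct.

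A nonempty string, including one of length $n$, points to the string obtained by deleting its last bit. The line $(x,v,*)$ points to $(x,v)$. For $v\neq0$ the line $(x,v)$ points to $(x,g_x(v))$. As $f_x$ omits $0$, condition $(\cD)$ for the chain gives $(\cD)$ for the description.

Number the strings first, in order of length, then the pairs, and then the triples. With this numbering $(\cO)$ for the chain gives $(\cO)$ for the description.
\end{proof}

The steps along the chain in this proof are degenerate. For the other systems we can avoid them. A strict step cannot derive $C_x$, so we omit one literal of $C_x$ and change the omitted literal at every step. The difficulty is that each step has a second premise, which belongs to a different assignment and needs a derivation of its own. We arrange that this assignment has more ones than $x$. A path then changes its assignment at most $n$ times, and a line number can record all the changes.

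\begin{lem}
\label{l_strict}
Let $Y\in\{\cO,\cT,\cL,\cO\cT,\cO\cL\}$. An $\E(Y)$-refutation can be converted in polynomial time into a strict $\I(Y)$-refutation.
\end{lem}
\begin{proof}
Since $\Omega$ is unsatisfiable, it is falsified by the $n+1$ assignments with at most one zero. By evaluating $\Omega$ on them we get a short $ER$-proof of
\begin{equation}
\label{e_two}
\text{if $\Omega(x)$ then $x$ has at least two zeros.}
\end{equation}
Let $\wt(x)$ be the number of ones in $x$. If $x_i=0$, let $\nu_x(i)$ be the position of the next zero of $x$ in cyclic order. Thus $\nu_x$ permutes the zeros of $x$, and it has no fixed point if there are at least two of them.

\emph{The lines.} A \emph{top line} is a string $s$ of length at most $n-2$, with clause $C_s$. A \emph{working line} is a tuple $w=(x,i,v,\sigma)$ such that
\begin{enumerate}[(i)]
\item $x\in\{0,1\}^n$ and $x_i=0$;
\item $v=0$, or $\Omega(x)$ and $v\in S_x$;
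\item $\sigma$ is a list of at most $\wt(x)$ elements of $\{1,\dots,n\}\times[M]$.
\end{enumerate}
Its clause is $C_x\setminus\{p_i\}$. Let $x'$ be $x$ with bit $i$ changed to $1$. If $\Omega(x)$ fails there is a \emph{leaf} $(w,0)$ with clause $C_x$. If $\Omega(x')$ fails there is a leaf $(w,1)$ with clause $C_{x'}$. The leaves are the initial lines, and each contains a clause of $\Omega$.

The premises of a top line $s$ are $s0$ and $s1$. Here a string $t$ of length $n-1$ stands for the working line $(t0,n,0,\varepsilon)$, whose clause is $C_t$. The working line $w=(x,i,v,\sigma)$ has pivot $p_i$. With $j=\nu_x(i)$, its left and right premises are
\begin{align*}
l(w)&=\begin{cases}
(x,\ j,\ f_x(v),\ \sigma) & \text{if }\Omega(x),\\
(w,0) & \text{otherwise},
\end{cases}\\
r(w)&=\begin{cases}
(x',\ \nu_{x'}(j),\ 0,\ \sigma^\frown(i,v)) & \text{if }\Omega(x'),\\
(w,1) & \text{otherwise}.
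\end{cases}
\end{align*}

A line number begins with the kind of the line, in the order top, working, leaf. For a top line it continues with the length of $s$ and then $s$ padded with zeros, so $\varepsilon$ is line $0$. For a working line it continues with $\wt(x)$, then $v$, then the remaining data. For a leaf it continues with $w$ and the last bit. Polynomially many bits suffice. Numbers that code no line are absent.

\emph{Correctness.} The steps at top lines are clearly strict. Consider a working line $w$ and its clause $B=C_x\setminus\{p_i\}$.

If $\Omega(x)$ then $j\neq i$ by (\ref{e_two}). Moreover $v\in S_x$, and so $f_x(v)\in S_x$. Hence $l(w)$ is a working line with clause $(B\setminus\{p_j\})\cup\{p_i\}$. Otherwise $l(w)$ is a leaf with clause $B\cup\{p_i\}$.

If $\Omega(x')$ then $x'$ has at least two zeros. So $j$ is a zero of $x'$, and $k=\nu_{x'}(j)$ differs from both $i$ and $j$. Since $\wt(x')=\wt(x)+1$, the tuple $r(w)$ is a working line, with clause $(B\setminus\{p_k\})\cup\{\overline{p_i}\}$. Otherwise $r(w)$ is a leaf with clause $B\cup\{\overline{p_i}\}$.

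In no case is a literal of $B$ missing from both premises. Thus $B$ is their resolvent, and the step is strict. The premises are distinct, and neither is line $0$.

\emph{Order.} Suppose that the chain satisfies $(\cO)$. If $l(w)$ is a working line, it has the same weight as $w$ and a larger $v$. If $r(w)$ is a working line, it has a larger weight. In all other cases a premise is a longer top line or a line of a later kind. Hence the description satisfies $(\cO)$.

\emph{Tree-likeness.} Suppose that the chain satisfies $(\cT)$. A leaf $(w,b)$ can be used only by $w$, and a top line only by its longest proper prefix. Suppose that the working line $(x,j,v,\sigma)$ is used.

If $v\neq0$, it is the left premise of a line $(x,i,u,\sigma)$, where $\Omega(x)$ holds, $\nu_x(i)=j$, $u\in S_x$ and $f_x(u)=v$. These conditions determine $i$ and $u$.

If $v=0$, it is not the left premise of a working line, because $f_x$ omits $0$. When $\sigma$ is empty, it can be used only by the top line $x_1\dots x_{n-2}$. When $\sigma=\tau^\frown(i,u)$, it can be used only by $(y,i,u,\tau)$, where $y$ is $x$ with bit $i$ changed to $0$.

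This proves $(\cT)$. If the chain satisfies $(\cL)$ then $u=g_x(v)$ in the first case. The same case analysis then defines a circuit for the pointer $d$ and proves $(\cL)$.
\end{proof}

\begin{thm}
\label{t_main}
Let $X\in\{\cT,\cL,\cD\}$. Then $\I(X)\equiv_p\E(X)$ and
\[
\I(\cO X)\ \equiv_p\ \I(\cO)\sqcap\I(X)\ \equiv_p\ G_1\sqcap\E(X).
\]
For $X\in\{\cT,\cL\}$ the same holds when only strict implicit refutations are allowed.
\end{thm}
\begin{proof}
Lemmas \ref{l_up}, \ref{l_dt} and \ref{l_strict} give $\I(Y)\equiv_p\E(Y)$ for every $Y$. They also show that strictness is no restriction unless $Y$ involves $\cD$. By Corollary \ref{c_meet} it remains to see that $\I(\cO)\equiv_pG_1$.

By \cite[Theorem 1.1]{FGPR}, $G_1$ is p-equivalent to the system $[EF,\mathrm{Resolution}]$; see also \cite[Theorem 1.1]{PT}. The descriptions used there differ from our ordered ones in that lines are numbered forwards, the clauses of $\Omega$ come first, and tautologies are not initial. The first two differences are removed by renumbering. The third does not arise for strict descriptions.
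\end{proof}

\begin{rem}
Since $\Omega$ is unsatisfiable, the lines reachable from line $0$ in Lemma \ref{l_strict} in fact form the complete binary tree of depth $n$. To prove this, however, is to refute $\Omega$. So for explicit sets of clauses the strength of the system is decided by which shape $\alpha$ has to certify. In Section \ref{s_succ} the actual shape will matter.
\end{rem}

\begin{rem}
Conditions $(\cT)$ and $(\cL)$ allow unused lines. If strictness is not required, forbidding them does not weaken $\I(\cO\cL)$. Apply the construction of Lemma \ref{l_dt} to an $\cO\cL$-chain. Apart from line $0$, the unused lines are the $(x,v)$ with $\Omega(x)$ and $v\neq0$ a source. When $\Omega(x)$ holds, insert between $(x,0)$ and the line using it a path of lines with clause $C_x$, one for each $v\neq0$. If $v$ is not a source, its line repeats the next one by weakening. If $v$ is a source, weaken the next line to $C_x\cup\{p_1\}$, weaken $(x,v)$ to $C_x\cup\{\overline{p_1}\}$, and resolve. The new lines are numbered along the path, after the strings and before the pairs.
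\end{rem}

For comparison we record what happens when regularity is certified. An $\I(\Reg)$-refutation has no weakening lines, and its circuit also outputs a set of variables $V_v$ for each line. The proof $\alpha$ shows correctness. It also shows that if $v$ has pivot $p$ and $w$ is a premise of $v$, then $p\notin V_v$ and $V_v\cup\{p\}\subseteq V_w$. The following argument is that of \cite{Kimp,Wang}.

\begin{prop}
$\I(\Reg)\equiv_pER$.
\end{prop}
\begin{proof}
Assume $\Omega(x)$ and apply the map $f_x$ of Lemma \ref{l_up} $n+1$ times to line $0$. The set $V_v$ grows at every step, which is impossible. This gives an $ER$-refutation of $\Omega$. Conversely, take the tree of all $C_s$, with $V_s=\{p_1,\dots,p_{|s|}\}$. An $ER$-refutation of $\Omega$ proves that its leaves contain clauses of $\Omega$.
\end{proof}

We therefore have
\[
ER\equiv_p\I(\Reg)\leq_p\I(\cO\cD)\leq_p\I(\cO\cL)\leq_p\I(\cO\cT)\leq_pG_1.
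\]
Regular refutations lie at the bottom of this sequence, although explicit regular refutations p-simulate tree-like ones.

\begin{cor}
For each $X$, we have $\I(\cO X)\equiv_pER$ if and only if $G_1\sqcap\E(X)\leq_pER$. We have $\I(\cO X)\equiv_pG_1$ if and only if $G_1\leq_p\E(X)$.
\end{cor}

For example, suppose that $\Omega_1$ has a short $G_1$-refutation, that $\Omega_2$ has a short $\E(X)$-refutation, and that they share no variables. Then $\Omega_1\cup\Omega_2$ has a short $\I(\cO X)$-refutation. If Wang's theorem extends to $\I(\cO X)$, every such union is easy for $ER$, even when both parts are hard. Such a pair would violate the feasible disjunction property. The connection between that property and intersections of search classes is studied in \cite{HKT}.

We now turn to bounded arithmetic. An \emph{instance} is a pair of circuits $h,h':[N]\to[N]$. A \emph{solution} is a number $u<N$ with $h(u)=0$ or $h'(h(u))\neq u$. The retraction pigeonhole principle, $rPHP$, says that every instance has a solution. For a proof system $P$, call $z=(\Omega,\pi,x)$ \emph{bad} if $\pi$ is a $P$-refutation of $\Omega$ and $\Omega(x)$ holds. The soundness of $P$ is the sentence saying that no triple is bad.

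\begin{thm}
\label{t_ba}
Both $T^1_2$ and $S^1_2+rPHP$ prove the soundness of $\I(\cO\cL)$. If both theories prove the soundness of a proof system $P$, then $P\leq_p\I(\cO\cL)$.
\end{thm}
\begin{proof}
The theory $S^1_2$ proves the soundness of $ER$. From a bad triple for $\I(\cO\cL)$ it therefore obtains an $\cO\cL$-chain, as in Lemma \ref{l_up}. In $T^1_2$ the set $S$ has a largest element, which contradicts $(\cO)$. Extending the maps by the identity gives an instance with no solution, which contradicts $rPHP$.

Now let $P$ be provably sound in both theories. Provable soundness in $T^1_2$ implies $P\leq_pG_1$, by \cite{KP}; see \cite[Theorem 9.3.17]{Kbook}. By Theorem \ref{t_main} it suffices to show $P\leq_p\E(\cL)$. For this we combine many uses of $rPHP$ into one, following the idea behind the closure of $PPADS$ under Turing reductions \cite{BJ}.

Let $s$ be a new function symbol with $|s(J)|\leq|J|$. Then $S^1_2(s)$ proves that if $z$ is bad, there is an instance $J$ for which $s(J)$ is not a solution. By Parikh's theorem and the relativized witnessing theorem, such a $J$ is found, provably in $S^1_2(s)$, by a clocked polynomial time machine with oracle $s$. We may assume that the machine queries only instances, never repeats a query, and has queried its output before it halts.

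Call a list $\tau$ of length $j$ \emph{good} if the machine, run on $z$ with the answers $\tau$, asks at least $j$ queries, and each entry of $\tau$ solves the corresponding query. If $z$ is bad and $\tau$ is good, then the machine asks a further query $(h_\tau,h'_\tau)$, on a domain $[N_\tau]$. Otherwise we could interpret $s$ by the table of this run, and the output would be an instance solved by $s$. Looking up a table is a polynomial time function with a parameter, so this argument takes place in $S^1_2$.

Let $S$ consist of the pairs $(\tau,u)$ with $\tau$ good and $u<N_\tau$. They have codes of polynomial length, and we let $0$ code $(\varepsilon,0)$. Put
\[
f(\tau,u)=\begin{cases}
(\tau^\frown u,\ 0) & \text{if $u$ solves }(h_\tau,h'_\tau),\\
(\tau,\ h_\tau(u)) & \text{otherwise}.
\end{cases}
\]
Put $g(\tau^\frown u,0)=(\tau,u)$, and $g(\tau,u)=(\tau,h'_\tau(u))$ for $u\neq0$. In the first case of the definition of $f$, the list $\tau^\frown u$ is good. In the second, $h_\tau(u)\neq0$ and $h'_\tau(h_\tau(u))=u$. Thus $S^1_2$ proves that if $z$ is bad then $(S,f,g)$ is an $\cL$-chain. Given a $P$-refutation $\pi$ of $\Omega$, Lemma \ref{l_transfer} now yields an $\E(\cL)$-refutation of $\Omega$.
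\end{proof}

\section{Succinct Sets of Clauses}
\label{s_succ}

Kraj\'\i\v cek \cite{Kdiag} also considered implicit proofs of formulas that are themselves given by circuits. In this setting the cost of balancing can be stated in terms of search algorithms.

A \emph{succinct set of clauses} is a circuit $\omega$ that maps an index $y$ to a clause $\omega(y)$ in $p_1,\dots,p_n$. An $\I(\cO\cL)$-refutation of $\omega$ is defined as before, except that each nontautological initial line $v$ also names an index $y$ with $\omega(y)\subseteq B_v$.

A \emph{balanced refutation} of $\omega$ has Wang's format with such indices added. One circuit gives the variable queried at each string of length less than $n$. A second circuit $\lambda$ gives an index for each path $z\in\{0,1\}^n$. The clause of $z$ consists of the literals falsified by the answers along $z$. An $ER$-proof shows that this clause is always tautological or contains $\omega(\lambda(z))$.

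We use the following search problem, \textsc{Sink}. An instance is a pair of circuits $f,g:[M]\to[M]$. A point $v$ \emph{has a successor} if $f(v)>v$ and $g(f(v))=v$. It is \emph{entered} if $v=0$, or if $g(v)$ has a successor and $f(g(v))=v$. A solution is an entered point without a successor. This is the sink of potential line problem with the number of a point as its potential. It includes the grid version of that problem in \cite{Coll}, so it is complete for $PLS\cap PPADS$ by \cite[Theorem 2]{Coll}.

Fix a natural coding in which every $x\in\{0,1\}^n$ is an instance $(f_x,g_x)$ on $[2^n]$, and every instance, padded with isolated points, has a code of polynomial length. Define a succinct set with indices $(x,v)$ by
\[
\omega_n(x,v)=\begin{cases}
C_x & \text{if $v$ is a solution of }x,\\
\{p_1,\overline{p_1}\} & \text{otherwise}.
\end{cases}
\]

\begin{thm}
\label{t_succ}
\leavevmode
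\begin{enumerate}[(a)]
\item The sets $\omega_n$ have $\I(\cO\cL)$-refutations of polynomial size. If they have balanced refutations whose circuits are of polynomial size, with correctness proofs of any length, then $PLS\cap PPADS\subseteq FP/poly$.
\item Balanced refutations simulate $\I(\cO\cL)$ on succinct sets of clauses if and only if \textsc{Sink} is solved by polynomial size circuits whose correctness has polynomial size $ER$-proofs.
\end{enumerate}
\end{thm}
\begin{proof}
(a) As in Lemma \ref{l_dt}, begin with the tree of strings, and identify $x\in\{0,1\}^n$ with $(x,0)$. The line $(x,v)$ is present if $v$ is entered in the instance $x$, and its clause is $C_x$. If $v$ has no successor, the line is initial with index $(x,v)$. Otherwise $f_x(v)$ is entered, and the line follows by weakening from $(x,f_x(v))$. For $v\neq0$ its pointer is $(x,g_x(v))$. Correctness, $(\cO)$ and $(\cL)$ follow directly from the definition of a successor, so they have polynomial size $ER$-proofs.

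Now take a balanced refutation of $\omega_n$. Given $x$, compute in $n$ steps the path $z$ that answers each query according to $x$. The clause of $z$ is false under $x$, so it is not tautological. It therefore contains $\omega_n(\lambda(z))$, which is then also false under $x$. This forces $\lambda(z)=(x,v)$ with $v$ a solution of $x$. We have obtained a circuit for \textsc{Sink} whose size is polynomial in $n$ and in the sizes of the two circuits.

(b) Suppose that the simulation holds. Then the sets $\omega_n$ have balanced refutations of polynomial size. The preceding paragraph formalizes in $S^1_2$, with induction on the $n$ steps. By Lemma \ref{l_transfer}, the resulting circuits have polynomial size $ER$-proofs of correctness.

Conversely, suppose that such circuits and proofs exist, and let $(\alpha,\beta)$ be an $\I(\cO\cL)$-refutation of $\omega$. For each assignment $x$ we form an instance of \textsc{Sink}. If $v$ is a present line that is false under $x$ and is not initial, let $f(v)$ be its false premise. Otherwise let $f(v)=v$. Let $g=d$.

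Every entered point is a present line that is false under $x$. By $(\cO)$ and $(\cL)$, such a line has a successor unless it is initial. So a solution is an initial line $v$ that is false under $x$, and its index $y$ satisfies $\omega(y)\subseteq B_v\subseteq C_x$.

Take the balanced tree that queries $p_1,\dots,p_n$ in order. On the path $x$, let $\lambda$ construct this instance, solve it with the given circuit, and output $y$. Substitute the instance into the correctness proof of that circuit. Together with $\alpha$, the argument just given yields a polynomial size $ER$-proof that $\omega(\lambda(x))\subseteq C_x$.
\end{proof}

By \cite[Section 3]{Wang}, circuits for a search problem that are provably correct in $ER$ can be enlarged to circuits that are provably correct in resolution. The condition in (b) can therefore also be stated with resolution proofs.

\end{document}
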